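# A SHORT PROOF OF WINKLER'S UPDATING THEOREM FOR THE BLOCK-ANGULAR BASIS FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Winkler (1974) factorized the bases of a block-angular linear program with coupling constraints and coupling variables, assuming diagonal blocks of full row rank. His main theorem validates a procedure that updates the factors after a simplex pivot. The procedure keeps a minimal Working Basis minimal. It replaces at most one column in the block bases, or at most two when a final reduction step is needed.

A short, self-contained proof is given, including the product-form update for every branch of the procedure. The inverse of the Working Basis is treated as a submatrix of the simplex tableau, so that its updates can be read off from the tableau. Minimality follows from one spanning argument.

# CHAPTER 1. GENERAL

## 1.1. Introduction and Summary

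Many large linear programs would split into small independent ones if a few rows and columns were removed. The Simplex Method can exploit this by keeping one small inverse for each block, and one more for a Working Basis that accounts for the coupling. When both rows and columns couple the blocks, the Working Basis changes size from pivot to pivot. It must then be updated cheaply and kept as small as possible.

The approach goes back to the generalized upper bounding of Dantzig and Van Slyke [4], which Hartman and Lasdon [9] extended to doubly coupled problems. Winkler [12, Theorem 5] gave an update that keeps the Working Basis minimal, and based his unified theory of partitioning methods on it. Related updates are treated by Kallio and Porteus [10], Todd [11], Gondzio [7] and Gleixner [6].

Winkler's proof is the only proof of his full theorem known to me. It uses four preliminary theorems and a proposition. It then follows the paths of a flow-sheet, finding the new inverse and checking minimality along each.

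The proof below starts from a classical fact: the inverse of a Schur complement is a submatrix of the inverse (see Cottle [2]). Its use in linear programming is not new either. The closest earlier work is that of Graves and McBride [8] and Brown and Olson [1], who maintain a small explicit part of the tableau by pivots and exchanges and generate the rest from it. Dong et al. [5] use the same fact to update Schur complements. The factorization, the procedure and the minimality criterion are Winkler's. The contribution here is the short derivation of his whole theorem, which assumes no result from any of these works.

Chapter 2 contains the proof. Chapter 3 compares it with the original.

## 1.2. Concepts and Terminology

Columns carry labels, and a set of columns also denotes the matrix they form. We write $X-r+d$ for $X$ with $d$ in the place of $r$. As in [12], rows and columns may be reordered freely.

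Two kinds of nonsingular elementary matrix are needed.

* For a row vector $u$ with $u_j\ne0$, the **row eta** $R(j,u)$ is the identity with row $j$ replaced by $u$. Premultiplying $Q$ by it replaces row $j$ of $Q$ by $uQ$. Its inverse is again a row eta.
* For a column vector $x$ with $x_j\neq0$, the **column eta** $C(j,x)$ is the pivot matrix [3] that sends $x$ to the unit vector $e_j$. It divides row $j$ by $x_j$ and subtracts $x_i$ times the result from each other row $i$.

# CHAPTER 2. THE FACTORIZATION AND ITS UPDATING

## 2.1. The Problem

The constraint matrix has $m$ rows and the form

$$
\begin{pmatrix}
D_0&D_1&\cdots&D_k&H_0\\
&G_1&&&H_1\\
&&\ddots&&\vdots\\
&&&G_k&H_k
\end{pmatrix},
$$

where each $G_i$ has full row rank. The rows of $D_0$ are the **common rows**. The columns through $D_i$ form **block $i$**, and we count the column of the objective variable in block $0$. Columns of blocks $0,\dots,k$ are of **Type A**. The remaining, coupling, columns are of **Type B**.

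For a column $a$, let $a'$ be $a$ with its common rows deleted.

## 2.2. Development of the Factorization

Let $B$ be a basis. A **factorization** of $B$ is a pair $(N,K)$ as follows.

* $N$ contains an auxiliary unit column for each common row. Its other columns are, for each $i\ge1$, columns of block $i$ that form a nonsingular square submatrix $B_i$ of $G_i$ using all its rows. The $B_i$ are the **block bases**.
* $K\subseteq B\cap N$ is a set of **key** columns. Auxiliary columns are not problem columns, so they are never key.

The matrix $N$ is block triangular and nonsingular, and the block inverses $B_i^{-1}$ suffice to solve systems with it. Winkler writes $B_T$ and $B_N$ for $B$ and $N$.

Put $W=B\setminus K$ and $P=N\setminus K$. The non-auxiliary members of $P$ are called **pseudobasic**. We allow $W$ and $P$ to overlap, as they may in the middle of an update.

For any column $a$, write $\hat a=N^{-1}a$ and $\bar a=B^{-1}a$. Their entries are indexed by $N$ and $B$ respectively. With rows $P,K$ and columns $W,K$,

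$$
N^{-1}B=\begin{pmatrix}B_w&0\\V&I\end{pmatrix}.\tag{2.1}
$$

This defines $V$ and the **Working Basis** $B_w$, which is nonsingular of order $m-|K|$. Hence

$$
B^{-1}=\begin{pmatrix}I&0\\-V&I\end{pmatrix}\begin{pmatrix}B_w^{-1}&0\\0&I\end{pmatrix}N^{-1}.
$$

One stores the block inverses, $B_w^{-1}$, and the columns $\hat a$ for $a\in W$, which make up $B_w$ and $V$. The Working Basis is **minimal** if no factorization of $B$ has a smaller one.

## 2.3. Two Properties of the Factorization

Deleting the common rows from $a=N\hat a$ gives

$$
a'=\sum_{n\in N\text{ non-auxiliary}}\hat a_n\,n'.\tag{2.2}
$$

The vectors $n'$ here are the columns of $\operatorname{diag}(B_1,\dots,B_k)$, so they are independent. Say that $K$ **covers** $a$ if $a'$ lies in the span of the $n'$ with $n\in K$. By (2.2), this holds exactly when $\hat a_p=0$ for every pseudobasic $p$.

**Lemma 1:** The Working Basis is minimal if and only if $K$ covers every Type A column of $B$.

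**Proof:** The possible key sets are exactly the sets of Type A columns $a\in B$ whose vectors $a'$ are independent. Indeed, every key set is of this kind, and every such set extends to block bases because the $G_i$ have full row rank. Minimality means that $|K|$ is largest possible. An independent subfamily of a family of vectors is largest possible exactly when it spans the family. ∎

Let $T$ be the **tableau** of $B$, with a column $\bar a$ for every problem column and auxiliary column $a$. Write $T[X,Y]$ for its submatrix with rows $X$ and columns $Y$. The tableau does not depend on the factorization. It is used only in the proof and is never stored.

**Lemma 2:** $\;T[W,P]=B_w^{-1}\;$ and $\;T[K,P]=-VB_w^{-1}$.

**Proof:** The matrix $T[B,N]=B^{-1}N$ is the inverse of (2.1). Read off its columns $P$. ∎

## 2.4. Updating the Factorization

From now on a column $r\in B$ leaves and a problem column $d\notin B$ enters. We assume that $B^*=B-r+d$ is a basis, that is, $\bar d_r\ne0$. Let $T^*$ be its tableau.

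### 2.4-1. General Updating Formulas

**Simplex pivot.** We have $T^*=C(r,\bar d)\,T$. Each new row is computed from the corresponding old row and row $r$ alone. So whenever $r\in X\subseteq B$,

$$
T^*[X-r+d,\,P]=C(r,\bar d_X)\;T[X,P],\tag{2.3}
$$

where $\bar d_X$ is the restriction of $\bar d$ to $X$.

**Change of one row.** Let $n\in K$ and let $v$ be row $n$ of $V$. By Lemma 2, $T[n,P]=-v\,T[W,P]$. So whenever $v_w\ne0$,

$$
T[W-w+n,\,P]=R(w,-v)\;T[W,P].\tag{2.4}
$$

**Block pivot.** Let $a$ be of Type A, and let $n\in N$ be non-auxiliary with $\hat a_n\ne0$. Since the system (2.2) is block diagonal, $a$ and $n$ belong to the same block. Hence $N-n+a$ is again of the form required in Section 2.2, with one column replaced in one block basis. The column eta $C(n,\hat a)$ updates every vector $\hat b$, and its restriction to that block updates the block inverse. We call this *pivoting $a$ into $N$ for $n$*. If $a=n$, nothing changes.

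### 2.4-2. The Updating Procedure

Figure 1 is Winkler's flow-sheet, with each repeated box written once. Symbols refer to the current factorization.

> **FIGURE 1. The Updating Procedure**
>
> **Step 1.** If $r\in W$, go to Step 2. Otherwise let $v$ be row $r$ of $V$, and let $v_A$ be its part in the Type A columns. Perform the first of the following that applies.
>
> * **Exchange**, if $v_A\neq0$. Choose $w\in W$ of Type A with $v_w\ne0$. Pivot $w$ into $N$ for $r$, and set $K:=K-r+w$.
> * **Direct replacement**, if $d$ is of Type A and $\hat d_r\ne0$. Pivot $d$ into $N$ for $r$, set $K:=K-r+d$ and $B:=B^*$, and **stop**.
> * **Augmentation**, otherwise. Set $K:=K-r$.
>
> **Step 2. Replacement.** Now $r\in W$. Set $B:=B^*$.
>
> **Step 3. Reduction**, if $d$ is of Type A and $\hat d_p\ne0$ for some pseudobasic $p$. Pivot $d$ into $N$ for such a $p$, and set $K:=K+d$.

Reduction is the box marked with two asterisks in [12]. Its test is stated as in Winkler's proof. His figure asks instead whether *any* Type A column $a\in W$ has $\hat a_p\neq0$ for a pseudobasic $p$, written $\hat U_A^*\ne0$. The proof of (c) below shows that the two tests agree when the starting Working Basis is minimal.

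**Theorem (Updating Procedure; Winkler [12, Theorem 5]):** In the setting of Section 2.1, start from any factorization of a basis $B$, and let $B^*=B-r+d$ be a basis. The following hold for all permitted choices in Figure 1.

**(a)** The procedure ends with a factorization of $B^*$. At most one column is replaced in the block bases, unless Reduction is performed, when at most two are. Each such replacement updates one block inverse and the stored columns by a column eta.

**(b)** The inverse of the Working Basis is updated by premultiplication, as follows.

| Operation | Update of $B_w^{-1}$ |
|---|---|
| Exchange | one row eta |
| Augmentation | adjoin a unit row and column, then one row eta |
| Replacement | one column eta |
| Direct replacement | none if $v=0$; otherwise a row, a column and a row eta |
| Reduction | a row and a column eta, then drop a unit row and column |

**(c)** If the starting Working Basis is minimal, so is the final one.

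**Proof:**

**(a)** Each block pivot uses a Type A column and a non-zero entry, namely $v_w=\hat w_r$, $\hat d_r$ or $\hat d_p$. Each operation preserves $K\subseteq B\cap N$. So each operation produces a factorization, and the last is one of $B^*$. Step 1 makes at most one block pivot, Step 2 none, and Reduction one.

The only columns that can join $W$ are $r$ and $d$. When $r$ is key, $\hat r$ starts as a unit vector, and $\hat d$ is obtained in the course of computing $\bar d$. These and the stored columns change only by the etas of the block pivots. Rows $K$ of the resulting columns $W$ give the new $V$.

**(b)** Let $Q$ and $Q^+$ be the inverses of the Working Basis just before and just after an operation. Let $W,P,B_w$ refer to the moment before it. By Lemma 2, $Q$ and $Q^+$ are tableau submatrices, so it suffices to follow their index sets.

*Exchange.* Here $Q^+=T[W-w+r,P]=R(w,-v)\,Q$, by (2.4).

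*Augmentation.* Column $r$ of $T$ is a unit vector and $T[r,P]=-vQ$, so

$$
Q^+=T[W+r,P+r]=\begin{pmatrix}Q&0\\-vQ&1\end{pmatrix}
=\begin{pmatrix}I&0\\-v&1\end{pmatrix}\begin{pmatrix}Q&0\\0&1\end{pmatrix}.
$$

*Replacement.* Here $Q^+=T^*[W-r+d,P]=C(r,\bar d_W)\,Q$, by (2.3).

*Direct replacement.* The sets $W$ and $P$ do not change, so $Q^+=T^*[W,P]$. If $v=0$, the pivot row $T[r,P]$ vanishes and $Q^+=Q$. Otherwise choose $w$ with $v_w\ne0$ and put $X=W-w+r$. After the block pivot, row $d$ of $V$ is $v/\hat d_r$. Apply (2.4) to the new factorization, then (2.3), then (2.4) to the old factorization:

$$
R(w,-v/\hat d_r)\,Q^+\;=\;T^*[W-w+d,P]\;=\;C(r,\bar d_X)\,R(w,-v)\,Q.\tag{2.5}
$$

Inverting the row eta on the left gives the three stated factors.

*Reduction.* Here $Q=T^*[W,P]$ and $Q^+=T^*[W-d,P-p]$. Thus $Q^+$ is $Q$ with row $d$ and column $p$ deleted. To express this by etas, let $u$ be row $p$ of $B_w$. Then $u_d=\hat d_p\ne0$ and $uQ=e_p^{\mathsf T}$. Listing $d$ and $p$ last,

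$$
R(d,u)\,Q=\begin{pmatrix}Q^+&x\\0&1\end{pmatrix}\tag{2.6}
$$

for some column $x$. The column eta that pivots on the corner $1$ clears $x$ and leaves $Q^+$ unchanged.

**(c)** By Lemma 1, the starting $K$ covers all Type A columns of the old basis $B$. We claim that after Step 1, $K$ still covers all those of $B-r$.

If Step 1 does nothing or makes an Exchange, then $B$ and $|K|$ are unchanged. The Working Basis is therefore still minimal, and Lemma 1 applies. Otherwise $v_A=0$. Then $r'$ has coefficient zero in the starting expansion (2.2) of every Type A column of $B-r$, so $r$ is not needed to cover any of them. This proves the claim.

Consequently $d$ is the only Type A column of $B^*$ that can be uncovered. Direct replacement puts $d$ into $K$. On every other path, Step 3 puts $d$ into $K$ exactly when $d$ is of Type A and uncovered. So the final $K$ covers all Type A columns of $B^*$, and Lemma 1 gives minimality. ∎

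# CHAPTER 3. CONCLUSIONS

The proof separates two questions that are interleaved in [12]. Which columns should be key is a question about spans, and its answer uses no updating formula. How the inverse changes is a question about submatrices of the tableau, and its answer does not use minimality.

| Ingredient of the proof in [12] | What takes its place |
|---|---|
| Theorem 1: minimality, through a $4\times4$ partition of a block basis | Lemma 1: a largest independent subfamily is one that spans |
| Theorem 2: a general formula for simultaneous changes of $B$ and $N$ | not needed, since the tableau does not depend on $N$ |
| Theorem 3: a three-factor identity for $I-\eta v$, whose nonsingularity hypothesis is checked separately | equation (2.5), whose factors are nonsingular by construction |
| Theorem 4: exchange between a block basis and the Working Basis | equation (2.4), with the number of key columns unchanged |
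| Formula (2.27) and Proposition 1: a two-sided update and its conversion to a one-sided one | deletion of a row and a column, equation (2.6) |
| Minimality checked path by path | one covering argument |
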